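# Topology Inference: How Far Can Local Dependence Move a Branch Point?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bowden and Veitch motivate their jump independent loss models by the principle that distant links do not interact. We ask what this principle yields when nothing else is assumed about the dependence. Suppose that sets of links at least $r$ hops apart are independent, that each link fails with probability at most $\varepsilon$, and that every internal node branches. The multicast tree is then not always exactly identifiable. We show that the ambiguity stays local when
$$\varepsilon<\varepsilon_r:=\frac{r^r}{(r+1)^{r+1}}.$$
In this range, pairwise measurements determine the probability of reaching each branch point to within a factor depending only on $r$ and $\varepsilon$. If link loss probabilities are also bounded below, this fixes the topology up to bounded distortion in hops. For $\varepsilon_r<\varepsilon<1$, binary trees that disagree over arbitrarily many hops can produce the same strictly positive receiver distribution. The single value $\varepsilon=\varepsilon_r$ is left undecided.

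## 1. Multicast Tomography

### Definitions and notation

A tree $T=(V,L)$ has source $0$, and its leaves form the set $R$ of $m\ge2$ receivers. Every other node is *internal* and has at least two children. There is no upper bound on degree. Link $k$ joins node $k$ to its parent $f(k)$.

For a given probe, $Z_k=1$ if link $k$ *passes* and $Z_k=0$ if it *fails*. The probe reaches $k$ when $X_k=\prod_{j\in0\to k}Z_j$ equals $1$. A *model* $M=(T,f_Z)$ is a tree together with a joint law for its links. Two models are *measurement equivalent* if they give the same law to $X_R$.

Write $q_v=\Pr(X_v=1)$ and $q_{uv}=\Pr(X_u=X_v=1)$. For distinct receivers $i,j$ with branch point $b(i,j)$, put
$$P(i,j)=q_{b(i,j)},\qquad S(i,j)=\frac{q_iq_j}{q_{ij}}.$$
The quantity $P$ is hidden, whereas the *shared transmission* $S$ is observable. We write $ij|k$ if $b(i,j)$ lies strictly below $b(i,k)$. The number of links between these two nodes is the *margin* of the triple.

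### Previously

With independent links, $S=P$. Grouping receivers by $S$ then recovers the tree, provided no link is lossless. This goes back to Ratnasamy and McCanne [9] and to Duffield, Horowitz, Lo Presti and Towsley [5].

Bowden and Veitch [3, 4] allow arbitrary dependence among siblings in their *jump independent* (JI) models. Their algorithm SLTD2 recovers the tree exactly for agreeable JI models, and for models equivalent to these on the same tree. It rests on equalities between shared transmissions, which follow from the product form of the JI law.

Finite-range dependence on trees has been studied in percolation, by Balister and Bollobás [2] for $r=1$ and by Mathieu and Temmel [8] for all $r$. There $\varepsilon_r$ is known as the loss level above which a long path can be made to fail with certainty. It is a case of Shearer's bound [7, 10]. In our notation, [8, Proposition 29] gives $S\ge cP$ for a constant $c>0$ when $\varepsilon<\varepsilon_r$. Inference also needs a bound in the opposite direction, and for $S$ that bound is false (Example 2).

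### Goal

If dependence is arbitrary but local, is the uncertainty about the tree also local? Theorem 1 says yes below $\varepsilon_r$, and Theorem 2 says no above it. The main step is to show that every deep branch point has a *witness*: an outside receiver whose shared transmission with every receiver under that branch point has the correct order.

## 2. Models versus Topology

### Model principles

The distance between two links is the least number of hops from an endpoint of one to an endpoint of the other. Links that touch are at distance $0$.

**Definition (Finite-range models).** A model has *range* $r\ge1$ if $Z_A$ and $Z_B$ are independent whenever all links of $A$ are at distance at least $r$ from all links of $B$. For $0<\varepsilon<1$, the class $\mathcal M(r,\varepsilon)$ consists of the range $r$ models, on all trees, with $\Pr(Z_k=0)\le\varepsilon$ for every $k$.

The bound is on the unconditional failure probability of a link, whether or not the probe reaches it.

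**Proposition 1 (Size of the class).**

(a) Every JI model has the same law of $X$ as a range $1$ model on the same tree, in which link $k$ passes with probability $\rho_k=\Pr(X_k=1\mid X_{f(k)}=1)$.

(b) On every tree, the receiver distributions arising from $\mathcal M(1,\varepsilon)$ contain an open subset of the simplex of dimension $2^m-1$.

*Proof.* (a) Draw the sibling sets independently, each with its law given that the parent is reached. The fundamental property of JI models [3] expresses $\Pr(X_k=1\ \forall k\in U)$ as the product of the sibling passage probabilities along the paths to $U$. The new model has the same products.

(b) Start with independent links of loss $\varepsilon/2$, and let $g(A)$ be the probability that all links of $A$ pass. Perturb $g$ slightly on connected sets, and extend it multiplicatively over connected components, as in the construction of [1]. Inclusion–exclusion gives weights that sum to $1$ and remain positive, so they define a law. All mixed moments of non-touching link sets factorise, so this law has range $1$.

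For nonempty $U\subset R$, the unions of the paths from $0$ to $U$ are distinct connected sets. We can therefore vary the $2^m-1$ numbers $\Pr(X_k=1\ \forall k\in U)$ freely, and these are coordinates on the simplex. ∎

By comparison, JI receiver distributions on a binary tree have $2m-1$ parameters. Part (b) shows that no nontrivial polynomial identity, such as agreement between siblings, holds throughout our class.

### Coarse determinism

**Example 1 (Local ambiguity).** Take the tree $12|3$ with a lossless top link. Let the link into $b(1,2)$ fail with probability $\varepsilon^2$, and link $3$ with probability $\varepsilon$. Let links $1$ and $2$ each fail with probability $\varepsilon/(1+\varepsilon)$, never together. Make these three groups independent. The receivers are then independent, each with loss $\varepsilon$, so relabelling them gives an equivalent model. This is an invisible path in the sense of [3].

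For $r\ge2$, take a path of $r$ internal nodes with receivers attached. All links are within distance $r-1$ of one another, so they may all fail together with probability $\varepsilon$ and otherwise all pass. Again the receivers can be permuted, and a triple of margin $r-1$ is lost.

So $\mathcal M(r,\varepsilon)$ is never topologically determinate. We ask instead for an error that does not grow with the tree.

**Definition (Coarse determinism).** A class is *coarsely determinate* if there is a constant $C$ such that $P_M(i,j)\le C\,P_{M'}(i,j)$ for all measurement equivalent $M,M'$ in the class and all receivers $i\ne j$.

Corollary 1 translates this into a statement about hops.

## 3. Shared Transmission in Finite-Range Models

Throughout Sections 3–5, $M\in\mathcal M(r,\varepsilon)$ with $0<\varepsilon<\varepsilon_r$.

### Two roots

On $[0,1]$, the function $z^r(1-z)$ rises to its maximum $\varepsilon_r$ at $r/(r+1)$ and then falls. Thus $z^r(1-z)=\varepsilon$ has two roots
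$$0<w<\frac r{r+1}<y<1.$$
Put $c_s=(1-y)y^{s-1}$ for $1\le s\le r$, and $\gamma=1-r(1-y)/y\in(0,1)$. We have
$$z^{r+1}-z^r+\varepsilon=(z-y)\Big(z^r-\sum_{s=1}^rc_sz^{r-s}\Big).$$
Setting $z=w$ gives the first identity below, and the second is immediate:
$$\sum_{s=1}^rc_sw^{-s}=1,\qquad\sum_{s=1}^rc_sy^{-s}=1-\gamma.\tag{1}$$

The larger root controls paths. The next lemma is standard [7, 8].

**Lemma 1 (Paths).** Let $e_1,e_2,\dots$ be consecutive links of a path, read in either direction. Then $\Pr(e_t\text{ passes}\mid e_1,\dots,e_{t-1}\text{ pass})\ge y$.

*Proof.* Let $a_t$ be the probability that $e_1,\dots,e_t$ pass, with $a_t=1$ for $t\le0$. Link $e_t$ is independent of $(e_1,\dots,e_{t-r-1})$. By induction,
$$a_{t-1}-a_t\le\varepsilon a_{t-r-1}\le\varepsilon y^{-r}a_{t-1}=(1-y)a_{t-1}.\qquad∎$$

In particular every $q_v$ is positive, and
$$q_u\le y^{-d}q_v\quad\text{if }v\text{ is }d\text{ links below }u.\tag{2}$$

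### Legs

A *leg* $G$ is a downward path from a node $v$ to a receiver. Number its links $1,2,\dots$ starting from $v$. Its *tail* consists of the links numbered above $r$, and may be empty. Let $\tau_G>0$ be the probability that the whole tail passes.

Call $G$ *blocked* if its tail passes but some link of $G$ fails. This event is the disjoint union of the events
$$F_s(G)=\{\text{link }r+1-s\text{ of }G\text{ fails, and all later links pass}\},\qquad1\le s\le r,$$
where $F_s(G)$ is empty if there is no such link.

Two geometric facts will justify our uses of independence. The tail is at distance at least $r$ from $v$. The links determining $F_s(G)$ are at distance at least $r-s$ from $v$.

**Lemma 2 (Last failure).** $\Pr(F_s(G))\le c_s\tau_G$.

*Proof.* Let $t=r+1-s$, and let $\tau'$ be the probability that all links numbered above $t+r$ pass. These links are independent of link $t$, so $\Pr(F_s(G))\le\varepsilon\tau'$. The tail has at most $t$ additional links. Lemma 1, read upwards, gives $\tau'\le y^{-t}\tau_G$. Finally, $\varepsilon y^{-t}=c_s$. ∎

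**Proposition 2 (Direct bounds).** For distinct receivers, $S(i,j)\ge\gamma^2P(i,j)$. If $\gamma>1/2$, then also $S(i,j)\le P(i,j)/(2\gamma-1)$.

The first bound is that of Mathieu and Temmel, with a different constant.

*Proof.* Let $I$ be a leg from any node $b$ to a receiver $i$. Let $A_s$ be the event that all links of $0\to b$, except possibly the last $s$, pass. It contains $\{X_b=1\}$, has probability at most $y^{-s}q_b$, and is independent of $F_s(I)$. Lemma 2 and (1) give
$$\Pr(X_b=1,\ I\text{ blocked})\le\sum_s y^{-s}q_b\,c_s\tau_I=(1-\gamma)q_b\tau_I.$$
The probability that $X_b=1$ and the tail of $I$ passes is $q_b\tau_I$. Hence
$$\gamma q_b\tau_I\le q_i\le q_b\tau_I.\tag{3}$$

Now take $b=b(i,j)$, with legs $I,J$ to $i,j$. Each tail is independent of the other leg together with $0\to b$. Subtracting the two blocking events in the same way gives
$$(2\gamma-1)q_b\tau_I\tau_J\le q_{ij}\le q_b\tau_I\tau_J.$$
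Combine this with (3) for $i$ and for $j$. ∎

For $r=1$, the condition $\gamma>1/2$ means $\varepsilon<2/9$, which falls short of $\varepsilon_1=1/4$. In the remaining interval no upper bound on $S$ exists.

**Example 2 (Infinite shared transmission).** Let $r=1$ and $2/9<\varepsilon<1/4$. Set $\sigma_0=1/3$ and $\sigma_t=\max(0,1-\varepsilon/\sigma_{t-1})$. While positive, the sequence falls by at least $3(\varepsilon-2/9)$ per step. It therefore reaches $0$, say at $t=D$.

Join a node $b$ to the source, to $i$ and to $j$ by three paths of $D$ links. Let $b$ select one of its three links uniformly. Independently, each node at distance $t\ge1$ from $b$ selects the link leading away from $b$ with probability $\sigma_t$, and otherwise the link towards $b$. A link fails when both its ends select it. This has probability $\sigma_{t-1}(1-\sigma_t)\le\varepsilon$. Finally, attach a receiver by a lossless link to each intermediate node, so that it branches.

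The far end of each path always selects towards $b$. So the path chosen by $b$ contains a failed link. Hence $q_{ij}=0$ and $S(i,j)=\infty$.

## 4. Seeking a Witness

In Example 2, one branch point is hidden from a pair of receivers beneath it. We show that such hiding cannot persist along a whole path. A stretch of $n$ links passes with probability at least $y^n$. Blocking a side branch at each of its nodes costs a factor $w^n$, which is exponentially smaller.

**Lemma 3 (Combs).** Let $v_1,\dots,v_n$ be consecutive nodes of a downward path. Let $G_t$ be a leg from $v_t$ that uses no link of that path. Then
$$\Pr(G_1,\dots,G_n\text{ are all blocked})\le w^n\prod_{t=1}^n\tau_{G_t}.$$

*Proof.* Put
$$g_t=\frac{\Pr(G_t,\dots,G_n\text{ are all blocked})}{\tau_{G_t}\cdots\tau_{G_n}},$$
with $g_t=1$ for $t>n$. Split the event in the numerator according to which $F_s(G_t)$ occurs. For the legs $G_u$ with $t<u<t+s$, keep only the requirement that their tails pass.

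Each such tail is independent of all the other legs jointly. The links determining $F_s(G_t)$ are at distance at least $(r-s)+s=r$ from every leg $G_u$ with $u\ge t+s$. The probability therefore factorises, and Lemma 2 gives
$$g_t\le\sum_{s=1}^rc_s\,g_{t+s}.$$
The bound $g_t\le w^{n+1-t}$ holds for $t>n$. By (1) and downward induction, it holds for $t=1$. ∎

This will give a side receiver that often receives when a node $b$ is reached. Conditioning on that receiver might still force a failure below $b$. The next lemma rules this out, however far below $b$ we go.

**Lemma 4 (Continuation).** Suppose the path to a receiver $k$ leaves $0\to b$ at a node $d\ge r$ links above $b$. Then for every leg $I$ from $b$ to a receiver $i$,
$$q_{ik}\ge\gamma\,\tau_I\big(q_{bk}-w^{d-r+1}q_k\big).$$

*Proof.* Let $u_0,\dots,u_d=b$ be the path from the point of departure to $b$. Put $a_t=\Pr(X_k=X_{u_t}=1)$. This sequence is nonincreasing, with $a_0=q_k$ and $a_d=q_{bk}$. Define
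$$\Phi_t=a_t-\sum_{s=1}^rc_sa_{t-s}\quad(r\le t\le d),\qquad\varphi=\max(\Phi_d,0).$$

*Step 1: $q_{ik}\ge\tau_I\varphi$.* The event $\{X_k=X_b=1\}$ is independent of the tail of $I$. For $1\le s\le r$, it is contained in $\{X_k=X_{u_{d-s}}=1\}$. The links determining this larger event are not below $b$ and are at distance at least $s$ from $b$, so the event is independent of $F_s(I)$. By Lemma 2,
$$q_{ik}\ge a_d\tau_I-\sum_sa_{d-s}\,c_s\tau_I=\tau_I\Phi_d.$$
Also $q_{ik}\ge0$.

*Step 2: $\Phi_t\le y^{t-d}\varphi$ for $r\le t\le d$.* Let $r<t\le d$. The link into $u_t$ is at distance at least $r$ from the paths $0\to k$ and $0\to u_{t-r-1}$. Thus $a_{t-1}-a_t\le\varepsilon a_{t-r-1}$. Since $c_1+y=1$, $c_{s+1}=yc_s$ and $yc_r=\varepsilon$,
$$\Phi_t-y\Phi_{t-1}=a_t-a_{t-1}+\varepsilon a_{t-r-1}\ge0.$$
Iterating proves the claim.

*Step 3: for $0\le t\le d$,*
$$a_t\le w^{t-r+1}q_k+\gamma^{-1}y^{t-d}\varphi.$$
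For $t<r$ this follows from $a_t\le q_k$. For $t\ge r$, induction, Step 2 and (1) give
$$a_t=\Phi_t+\sum_sc_sa_{t-s}\le y^{t-d}\varphi+w^{t-r+1}q_k+\frac{1-\gamma}{\gamma}\,y^{t-d}\varphi,$$
which is the required bound.

At $t=d$, Step 3 says that $\varphi\ge\gamma(q_{bk}-w^{d-r+1}q_k)$. Substitute this into Step 1. ∎

Since $w<y$, we can fix an integer $\ell\ge r$ so large that, with $n=\ell^2$ and $N=n+\ell+r$,
$$w^n\le\tfrac12y^N,\qquad4n\,w^{1-r}(w/y)^\ell\le1.\tag{4}$$
These integers depend only on $r$ and $\varepsilon$.

**Proposition 3 (Common witness).** Let $b$ be an internal node of depth at least $N$. There is a receiver $k$, not below $b$, such that
$$S(i,k)\le4n\gamma^{-1}y^{-N}q_b\qquad\text{for every receiver }i\text{ below }b.$$

*Proof.* For $\ell\le d<\ell+n$, the ancestor $d$ links above $b$ is internal. Choose a leg $G_d$ from it that uses no link of $0\to b$. Let $k_d$ be its receiver and $\tau_d$ its tail probability. Put $\tau=\prod_d\tau_d$.

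The probability that $X_b=1$ and all $n$ tails pass is $q_b\tau$. Let $u$ be the ancestor $N$ links above $b$. The path $0\to u$ is independent of the legs. By Lemma 3, (2) and (4),
$$\Pr(X_b=1,\text{ all legs blocked})\le q_uw^n\tau\le\tfrac12q_b\tau.$$

So with probability at least $q_b\tau/2$, we have $X_b=1$, all tails pass, and some leg passes entirely. For a specified leg $G_d$, this event has probability $q_{bk_d}\tau/\tau_d$. Hence for some $d$, writing $k=k_d$,
$$q_{bk}\ge\frac{q_b\tau_d}{2n}.$$

By (3) and (2), $q_k\le y^{-d}q_b\tau_d$. As $d\ge\ell$, (4) then gives $w^{d-r+1}q_k\le q_b\tau_d/(4n)$. For any leg $I$ from $b$ to a receiver $i$, Lemma 4 yields
$$q_{ik}\ge\frac{\gamma\,q_b\tau_d\tau_I}{4n}.$$
On the other hand, (3) gives $q_iq_k\le y^{-d}q_b^2\tau_d\tau_I$. Divide, and use $d\le N$. ∎

## 5. Chained Shared Transmission

Two receivers that appear unrelated can be connected through their common witness. There is no need to know which receiver this is, because single-linkage clustering considers all such connections.

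**Algorithm.**

1. Compute $\bar S(i,j)=\min(1,S(i,j))$ for all pairs of distinct receivers.
2. Start with each receiver in its own cluster.
3. Find the smallest $\bar S(i,j)$ with $i,j$ in different clusters. Merge those two clusters under a new node labelled with that value.
4. Repeat until one cluster remains, and output the labelled tree $\hat T$.

Let $S^*(i,j)$ be the label of the branch point of $i$ and $j$ in $\hat T$. By the standard description of single linkage through minimum spanning trees [6], the algorithm can be run in $O(m^2)$ operations, and
$$S^*(i,j)=\min_{i=i_0,\,i_1,\dots,\,i_p=j}\ \max_t\ \bar S(i_{t-1},i_t).\tag{5}$$
It uses neither $r$ nor $\varepsilon$.

**Theorem 1 (Coarse determinism below the threshold).** Let $r\ge1$ and $0<\varepsilon<\varepsilon_r$. There is a constant $K=K(r,\varepsilon)$ such that, for every $M\in\mathcal M(r,\varepsilon)$ and all distinct receivers $i,j$,
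$$K^{-1}P(i,j)\le S^*(i,j)\le K\,P(i,j).$$
In particular, $\mathcal M(r,\varepsilon)$ is coarsely determinate, with $C=K^2$. If $\gamma>1/2$, one may take $K=1/(2\gamma-1)$, which is $1+O(r\varepsilon)$ as $r\varepsilon\to0$.

*Proof.* Let $b=b(i,j)$. Any chain from $i$ to $j$ must at some step leave the subtree of the child of $b$ that contains $i$. The two receivers in that step branch at or above $b$. Proposition 2 shows that their value of $\bar S$ is at least $\gamma^2q_b$. So $S^*(i,j)\ge\gamma^2q_b$.

If $b$ has depth less than $N$, then $S^*(i,j)\le1\le y^{-N}q_b$ by (2). Otherwise, use the chain $i,k,j$ in (5), with $k$ from Proposition 3. This proves the bounds with
$$K=\max(\gamma^{-2},\,4n\gamma^{-1}y^{-N}).$$
Equivalent models have the same $S^*$, which gives coarse determinism.

If $\gamma>1/2$, use the one-step chain and Proposition 2, noting that $\gamma^2\ge2\gamma-1$. Finally, $1-\gamma=r\varepsilon/y^{r+1}\le4r\varepsilon$. ∎

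**Corollary 1 (Bounded distortion in hops).** Let $M,M'\in\mathcal M(r,\varepsilon)$ be measurement equivalent, with $\varepsilon<\varepsilon_r$. Suppose every link of $M$ fails with probability at least $\delta>0$. Put $h=(r+1)\big(\lfloor4\delta^{-1}\ln K\rfloor+1\big)$.

(a) Every triple $ij|k$ of margin at least $h$ in $M$ also holds in $M'$ and in $\hat T$.

(b) If the links of $M'$ also fail with probability at least $\delta$, then hop distances between receivers in $M$ and $M'$ agree to within a factor depending only on $r,\varepsilon,\delta$.

*Proof.* Suppose $v$ is $d$ links below $u$ in $M$. The links in positions $r+1,2(r+1),\dots$ of $u\to v$, together with $X_u$, are mutually independent. Hence
$$q_v\le q_u\,e^{-\delta\lfloor d/(r+1)\rfloor}.\tag{6}$$

For (a), this gives $P_M(i,j)<K^{-4}P_M(i,k)$. Theorem 1 then gives both $S^*(i,j)<S^*(i,k)$ and $P_{M'}(i,j)<P_{M'}(i,k)$. Each inequality forces $ij|k$ in the corresponding tree.

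For (b), let $\Delta=\ln\big(P(i,j)^2/(q_iq_j)\big)$, and let $d\ge2$ be the hop distance from $i$ to $j$. In either model, (2) and (6) give
$$\delta\Big(\frac d{r+1}-2\Big)\le\Delta\le d\ln\frac1y.$$
The two values of $\Delta$ differ by at most $4\ln K$, and the claim follows. ∎

Our constant $K$ is large near the threshold, but it is small at low loss. For $r=2$ and $\varepsilon=0.01$, one may take $K=1.05$.

When $\gamma>1/2$, further independent losses at any rates below $1$ may be superimposed on the links. They multiply $S(i,j)$ and $P(i,j)$ by the same factor, so Proposition 2 still holds. For each internal node $k$ with $q_k/q_{f(k)}<\gamma^2(2\gamma-1)$, the receivers below $k$ then form exactly a cluster of $\hat T$. Letting $\varepsilon\to0$ gives the classical recovery of every lossy link.

## 6. Identifiability Failure: Zipped Branches

Above $\varepsilon_r$, a long path can be made to stop every probe, which hides the tree beneath it for a trivial reason. We show that identifiability fails even when every reception pattern occurs. Two disjoint subtrees of any depth can be imitated by a single one.

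**Theorem 2 (Unbounded ambiguity above the threshold).** Let $r\ge1$ and $\varepsilon_r<\varepsilon<1$. For every $h\ge1$ there are measurement equivalent range $r$ models $M_1,M_2$ on binary trees such that:

- every link fails with probability exactly $\varepsilon$;
- every pattern in $\{0,1\}^R$ has positive probability;
- some receivers satisfy $ij|k$ in $M_1$ and $ik|j$ in $M_2$, both with margin at least $h$.

Moreover, $\mathcal M(r,\varepsilon)$ is not coarsely determinate.

*Proof.* Put $\beta=\min(\varepsilon,1-\varepsilon)$ and $p=\beta/3$. Nodes will be *awake* or *asleep*. All node states and auxiliary coins are independent.

*A common top path.* This part adapts the construction of Shearer's measure on a path [7; 8, Section 4.2]. Set $x_t=0$ for $t\le0$, and
$$x_t=\frac{\varepsilon}{(1-x_{t-1})\cdots(1-x_{t-r})}\qquad(t\ge1).$$
While its terms are below $1$, this sequence is nondecreasing, since $x_{t+1}/x_t=(1-x_{t-r})/(1-x_t)$. If it stayed below $1-\beta$, its limit would solve $x(1-x)^r=\varepsilon$, which is impossible. Stop at the first index $D$ with $x_D\ge1-\beta$, and reset $x_D$ to $1-\beta$.

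Take a path $0,u_1,\dots,u_D$, with $u_t$ asleep with probability $x_t$. The link into $u_t$ fails when $u_t$ is asleep and $u_{t-1},\dots,u_{t-r}$ are all awake. Nonpositive indices count as awake. The failure probability is $\varepsilon$ for $t<D$ and at most $\varepsilon$ for $t=D$. Raise the last to $\varepsilon$ with an independent coin. Attach a receiver to each $u_t$ by an independent link of loss $\varepsilon$.

The probe reaches $u_D$ with positive probability. It does so only if $u_D$ is awake, because the link into the first sleeping node fails. Yet $u_D$ is awake with probability only $\beta$.

We now attach a second subtree to $u_D$. For the moment we specify each new link only when its upper end is awake. Let $H$ be the complete binary tree of depth $2h$.

*Model $M_1$: two copies.* Give $u_D$ a child $o$, whose children are the roots of two copies $H^0,H^1$ of $H$. Write $v^0,v^1$ for the copies of a node $v$. Each new node is awake with probability $p$. A link with awake upper end passes exactly when its lower end is awake. A probe that reaches $u_D$ therefore sees independent links of passage probability $p$.

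Let $\Sigma_v=\{\kappa\in\{0,1\}:X_{v^\kappa}=1\}$. Given $X_{u_D}=1$, these sets form a Markov process down $H$, with conditionally independent children. The empty set is absorbing, and the transitions to nonempty sets are
$$\Pr(A\to B)=p^{|B|}(1-p)^{|A\setminus B|},\qquad\emptyset\ne B\subset A.\tag{7}$$
At the root of $H$, a nonempty set $B$ has probability $p\cdot\Pr(\{0,1\}\to B)$.

*Model $M_2$: one copy.* Make the root of $H$ a child of $u_D$. Give each leaf $g$ of $H$ two receivers $g^0,g^1$. Each node of $H$ draws a label $B\subset\{0,1\}$, where a nonempty $B$ has probability $p^{|B|}$. The node is awake if its label is nonempty, which has probability $2p+p^2\le\beta$. The links behave as follows.

- A link from label $A\ne\emptyset$ to label $B$ passes with probability $(1-p)^{|A\setminus B|}$ if $\emptyset\ne B\subset A$. Otherwise it fails.
- The link from an awake $u_D$ follows the same rule with $A=\{0,1\}$, and with its passage probability multiplied by $p$.
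- The link from an awake leaf $g$ to $g^\kappa$ passes exactly when the label of $g$ contains $\kappa$.

This is rejection sampling: each node guesses which copies are still alive, and the incoming link discards unsuitable guesses.

Let $\Sigma'_v$ be the label of $v$ if the probe reaches $v$, and $\emptyset$ otherwise. Multiplying the probability of a label by the probability of passage gives exactly (7), and the same law at the root. So, given $X_{u_D}=1$, the processes $\Sigma'$ and $\Sigma$ have the same law, independently of the receivers on the top path. Receiver $g^\kappa$ gets the probe exactly when $\kappa\in\Sigma'_g$. The two models are therefore measurement equivalent.

*Loss probabilities.* In either model, the upper end of a link in the second subtree is awake with probability at most $\beta\le\varepsilon$. It is asleep with probability at least $1-\beta\ge\varepsilon$. When it is asleep, let the link fail on an independent coin, chosen to make the total failure probability exactly $\varepsilon$. The probe never reaches a sleeping node, so the measurements are unchanged.

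*Range.* Two links share a random input only if they touch, or if they lie on the top path with indices at most $r$ apart. In both cases their distance is less than $r$.

*Positivity.* In $M_1$, all internal nodes are reached with positive probability. Given this, the receivers are independent, with reception probabilities in $(0,1)$.

*Disagreement.* Choose leaves $g,\tilde g$ of $H$ that branch at depth $h$. Put $i=g^0$, $j=\tilde g^0$ and $k=g^1$. Then $ij|k$ has margin $h+1$ in $M_1$, while $ik|j$ has margin $h$ in $M_2$. Finally,
$$P_{M_1}(i,k)=p\,q_{u_D},\qquad P_{M_2}(i,k)\le2p^{2h+2}q_{u_D}.$$
Their ratio is unbounded as $h$ grows. ∎

## 7. Finite Data

The algorithm uses only comparisons, so it can be run unchanged on empirical frequencies. Pairs with very small $q_{ij}$, as in Example 2, need not be estimated accurately, because $\bar S$ is truncated at $1$.

**Theorem 3 (Number of probes).** Let $M\in\mathcal M(r,\varepsilon)$ with $\varepsilon<\varepsilon_r$. Let $q=\min_{i\in R}q_i$ and $\eta,\alpha\in(0,1)$. Suppose the algorithm is given
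$$n_p\ge\frac{3}{\eta^2q^2}\ln\frac{2m^2}{\alpha}$$
independent probes. With probability at least $1-\alpha$, its labels satisfy the bounds of Theorem 1 with $K$ replaced by $K(1+\eta)/(1-\eta)^2$.

*Proof.* Consider an event of probability at most $\theta$. By Bernstein's inequality, its empirical frequency has error above $\eta\theta$ with probability at most $2e^{-n_p\eta^2\theta/3}$. Apply this to each $q_i$ with $\theta=q_i$, and to each $q_{ij}$ with $\theta=\theta_{ij}:=\max(q_{ij},q_iq_j)$. There are at most $m^2$ events, and each $\theta$ is at least $q^2$. So all the error bounds hold together with probability at least $1-\alpha$.

Assume they hold, and note that $\bar S(i,j)=q_iq_j/\theta_{ij}$. Since $\hat q_{ij}\le(1+\eta)\theta_{ij}$, the estimate of $\bar S(i,j)$ is at least $(1-\eta)^2/(1+\eta)$ times its true value. If $\bar S(i,j)=1$, the estimate cannot exceed it. Otherwise $\theta_{ij}=q_{ij}$, and the estimate is at most $(1+\eta)^2/(1-\eta)$ times the true value.

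Thus every entry is correct within a factor $(1+\eta)/(1-\eta)^2$. By (5), so is every label. ∎

By (2), $q\ge y^{\operatorname{depth}(T)}$. For fixed parameters, polynomially many probes in $m$ therefore suffice on trees of logarithmic depth.

## 8. Summary

**Previous work.** Exact recovery is available for independent links, and for agreeable JI models and their equivalents. It relies on a product form for the receiver distribution.

**This paper.** Finite-range models need not have a product form, and exact recovery fails for them in general. Below $\varepsilon_r$, pairwise data still locate every branch point within a bounded factor in transmission probability. With a lower bound on link loss, they also resolve every triple whose margin exceeds a constant. These guarantees are independent of the size and degrees of the tree. Above $\varepsilon_r$, even the full receiver distribution gives no such guarantee.

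| Range $r$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Threshold $\varepsilon_r$ | 25% | 14.8% | 10.5% | 6.7% | 3.5% |

At $\varepsilon=\varepsilon_r$ the roots $w$ and $y$ coincide, and neither argument applies. We leave that case open.
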